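# Estimating stationary mass at the minimax rate, without knowing the mixing time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ consecutive observations of a stationary $\alpha$-mixing process on an arbitrarily large finite alphabet, we estimate, for all $\zeta$ at once, the stationary mass of the symbols seen exactly $\zeta$ times. Nakul, Muthukumar and Pananjady obtained total variation risk $\widetilde O(\sqrt\tau\,n^{-1/6})$ for exponentially mixing processes, given an upper bound $\tau$ on the mixing time. We construct an estimator with total variation risk $\widetilde O(\sqrt\tau\,n^{-1/4})$ and Kullback–Leibler risk $\widetilde O(\tau\,n^{-1/2})$. Both rates are minimax in $n$ and $\tau$ up to logarithmic factors. The estimator is not given $\tau$, and no Markov structure is assumed. The total variation bound needs only $\alpha(t)\le 1/t$ for $t\ge\tau$, and we show that this exponent is the exact threshold for the i.i.d. rate. The method works in the Fourier domain, where it clusters symbols whose counts fluctuate together and lets them share a phase on a held-out segment.

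## 1 Introduction

When an alphabet is large relative to the sample, individual symbol probabilities cannot be learned. One can still hope to learn the total probability $M^\pi_\zeta$ of the symbols that appear $\zeta$ times. This is the purpose of the Good–Turing estimator (Good, 1953). An accurate estimate of the vector $M^\pi=(M^\pi_\zeta)_{\zeta=0}^n$ competes with an oracle that knows the distribution but must treat equally frequent symbols equally (Orlitsky and Suresh, 2015).

For i.i.d. data, Acharya et al. (2013) showed that switching from Good–Turing to the plug-in estimator at a fixed count gives total variation (TV) error $\widetilde O(n^{-1/6})$. They also gave a more elaborate estimator with TV error $\widetilde O(n^{-1/4})$ and Kullback–Leibler (KL) error $\widetilde O(n^{-1/2})$, and proved these rates optimal up to logarithms. Yi and You (2026) found the exact order of the i.i.d. risk for each single positive count, by filtering the Good–Turing correction in the Fourier domain.

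Under temporal dependence, most results concern one scalar. Pananjady et al. (2024) introduced the leave-a-window-out estimator WingIt for the missing mass of a Markov chain. Skorski (2026) removed the logarithmic loss in their rate, and Nakul et al. (2026) treated general next-token functionals under $\beta$-mixing and a coupling condition.

The closest work to ours is that of Nakul et al. (2025), who estimate the whole vector $M^\pi$ for exponentially $\alpha$-mixing processes. Their Theorem 1 states that a combination of WingIt and the plug-in estimator, run with a window $\tau\ge \mathsf t_{\rm mix}(n^{-5})$, has TV risk at most
$$
C\sqrt{\tau\log(Cn)}\;n^{-1/6}. \tag{1}
$$
They derive a KL rate of the same order and leave a faster KL rate open. To our knowledge, (1) is the best published bound for this class.

We close the polynomial gap between (1) and the i.i.d. theory. The difficulty is that the i.i.d. estimators rely on the smoothness of binomial count distributions and on the near-independence of different counts. A mixing process need have neither property. The count of a symbol may lie on a lattice, and the counts of many symbols may agree modulo some integer. Our estimator learns this structure from the data.

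### Contributions and organization

- Theorem 1 gives TV risk $\widetilde O(\sqrt\tau\,n^{-1/4})$. It replaces exponential mixing by the condition $\alpha(t)\le1/t$ for $t\ge\tau$, and the estimator takes only the sample as input.
- Theorem 2 gives KL risk $\widetilde O(\tau\,n^{-1/2})$ for the same estimator whenever $\tau\ge\mathsf t_{\rm mix}(n^{-2})$.
- Theorem 3 shows that both rates are optimal up to logarithms. It also shows that decay $\alpha(t)\le t^{-a}$ with $a<1$ does not suffice for the rate $n^{-1/4}$.

The main ingredient is Proposition 2. After at most $\sqrt n$ frequent symbols are set aside, the entire vector can be estimated with Euclidean error $\widetilde O(\sqrt{\tau/n})$. Up to logarithms, this is the error already incurred for the missing mass alone.

Section 2 sets up the problem, Section 3 defines the estimator, and Section 4 states the results. Section 5 contains the proofs, with three auxiliary lemmas in the appendix.

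### Notation

Write $[n]=\{1,\dots,n\}$ and $(s,s']=\{s+1,\dots,s'\}$. For an interval $I$, let $X_I=(X_i)_{i\in I}$, let $N_x(I)$ count the occurrences of $x$ in $X_I$, and put $\widehat\pi_x(I)=N_x(I)/|I|$. We omit $I$ when $I=[n]$. The imaginary unit is $\mathrm i$, and $\|\cdot\|_2$ is the Euclidean norm of an array. The symbols $\lesssim$ and $\asymp$ hide universal constants, $c$ and $C$ denote such constants, and $\widetilde O$ also hides powers of $\log n$. Throughout, $n\ge3$.

## 2 Background and problem formulation

### 2.1 Mixing conditions

Let $(X_i)_{i\ge1}$ be strictly stationary on a finite, unknown alphabet $\mathcal X$, with marginal $\pi$. Its mixing coefficients are
$$
\alpha(t)=\sup_s\,\sup\big\{|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|:\ E\in\sigma(X_i:i\le s),\ F\in\sigma(X_i:i\ge s+t)\big\},
$$
and $\mathsf t_{\rm mix}(\delta)=\min\{t\ge1:\alpha(t)\le\delta\}$. For $\tau\in[n]$ we consider two conditions:
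$$
\text{(M1)}\quad \alpha(t)\le 1/t\ \text{ for all }\tau\le t\le n,\qquad\qquad \text{(M2)}\quad\alpha(\tau)\le n^{-2}.
$$
Since $\alpha$ is nonincreasing, the hypothesis $\tau\ge\mathsf t_{\rm mix}(n^{-5})$ of (1) implies (M2), and (M2) implies (M1). Some examples follow.

1. **I.i.d. sequences** satisfy both conditions with $\tau=1$.
2. **Exponentially mixing processes** satisfy (M2) with $\tau=O(\log n)$, where the constant depends on the mixing parameters.
3. **Processes with summable coefficients** satisfy (M1) with $\tau$ independent of $n$, because $t\alpha(t)\to0$.

We will use the quantity $A_n=1+\sum_{t=1}^n\alpha(t)$. It satisfies
$$
A_n\lesssim\tau\log n\ \text{ under (M1)},\qquad A_n\lesssim\tau\ \text{ under (M2)}. \tag{2}
$$

### 2.2 Count probabilities and risk

The target is the random probability vector $M^\pi$ with entries
$$
M^\pi_\zeta=\sum_{x\in\mathcal X}\pi_x\mathbb 1\{N_x=\zeta\},\qquad \zeta=0,\dots,n.
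$$
An estimator $\widehat M$ maps the sample to a probability vector on $\{0,\dots,n\}$. Its risks are
$$
\mathcal R_n(\widehat M)=\tfrac12\,\mathbb E\|M^\pi-\widehat M\|_1,\qquad \mathcal R_n^{\rm KL}(\widehat M)=\mathbb E\sum_\zeta M^\pi_\zeta\log\frac{M^\pi_\zeta}{\widehat M_\zeta}.
$$
A bound on $\mathcal R_n$ yields an oracle inequality for estimating $\pi$ itself, by Lemma 1 of Nakul et al. (2025).

## 3 Methodology

All parameters depend on $n$ alone, and we have not optimized their constants:
$$
r=4\lceil10^6\log n\rceil,\quad \epsilon=\frac1{4\log_2n},\quad J=\lceil r/\epsilon^2\rceil,\quad h=\Big\lfloor\frac n{15J}\Big\rfloor,\quad \ell=3h,\quad\kappa=\frac{\log^6n}{\sqrt n}.
$$
If $h=0$, we output the uniform vector. Otherwise $J\asymp\log^3n$, $h\asymp n/\log^3n$ and $5J\ell\le n$.

Define segments $S_s=((s-1)\ell,s\ell]$ for $s\in[J+r]$. The first $J$ segments form the *pilot*. For $t\in[r]$, the middle third of $S_{J+t}$ is the *holdout* $H_t$. Scoring a central block with buffers on both sides is a form of leave-a-window-out estimation (Pananjady et al., 2024; Skorski, 2026).

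A symbol is *light* if its empirical frequency in the pilot is at most $n^{-1/2}$. Let $\mathcal L$ be the set of light symbols, and put
$$
M^{\mathcal L}_\zeta=\sum_{x\in\mathcal L}\pi_x\mathbb 1\{N_x=\zeta\}.
$$

### 3.1 Phase-sharing estimator

Let $\Theta=\{2\pi k/(n+1):0\le k\le n\}$. The discrete Fourier transform of $M^{\mathcal L}$ is
$$
\Lambda(\theta)=\sum_{x\in\mathcal L}\pi_xe^{\mathrm i\theta N_x},\qquad\theta\in\Theta.
$$
We estimate it separately at each $\theta$, and usually suppress $\theta$ in the notation. The *phase* of $x$ on segment $s$ is $u_{s,x}=e^{\mathrm i\theta N_x(S_s)}$. We add a dummy symbol $\circ$ that never occurs, so that $u_{s,\circ}=1$.

**Clusters.** From the pilot, compute $\widehat G(x,y)=J^{-1}\sum_{s\le J}u_{s,x}\overline{u_{s,y}}$ and the pseudometric
$$
\widehat d(x,y)=\min_{|\omega|=1}\Big(\frac1J\sum_{s\le J}|u_{s,x}-\omega u_{s,y}|^2\Big)^{1/2}=\sqrt{2-2|\widehat G(x,y)|}.
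$$
The light symbols with $\widehat d(x,\circ)\le1/4$ form the *null cluster*, whose center is $\circ$.

Every other light symbol occurs in the pilot, so there are at most $n$ of them. We partition them by ball carving (Awerbuch and Peleg, 1990; Linial and Saks, 1993), as recalled in Lemma 7, breaking ties by order of first appearance. This produces clusters, each with a center and one of at most $1+\log_2n$ colors. Writing $c(x)$ for the center of the cluster of $x$, we have:

- $\widehat d(x,c(x))\le1/4$ for every light $x$;
- $\widehat d(x,y)>\epsilon$ whenever $x$ and $y$ lie in different non-null clusters of the same color.

In particular $|\widehat G(x,c(x))|\ge31/32$, and we may set $\omega_x=\widehat G(x,c(x))/|\widehat G(x,c(x))|$.

**Weights.** Given unit complex numbers $z_1,\dots,z_r$, define
$$
\rho_0=1,\qquad\gamma_t=\frac{\rho_{t-1}}{\max\{1,\,r|\rho_{t-1}|/4\}},\qquad\rho_t=\rho_{t-1}-\gamma_tz_t. \tag{3}
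$$
Then $\gamma_t$ depends only on $z_1,\dots,z_{t-1}$, and
$$
|\gamma_t|\le4/r,\qquad\sum_{t=1}^r\gamma_tz_t=1-\rho_r,\qquad|\rho_r|\le5. \tag{4}
$$
Lemma 8 shows that $|\rho_r|\le n^{-2}$ if the average of $|1-z_t|$ is at most $1/2$. When all $z_t$ equal $1$, the weights are $\gamma_t^\circ=(4/r)\mathbb 1\{t\le r/4\}$.

For each light $x$, run (3) on the inputs
$$
z_{t,x}=\omega_x\,\overline{u_{J+t,x}}\,u_{J+t,c(x)},\qquad t\in[r],
$$
and call the outputs $\gamma_{t,x}$ and $\rho_{t,x}$.

**Estimate.** Put
$$
\widehat\Lambda(\theta)=\sum_{x\in\mathcal L}e^{\mathrm i\theta N_x}\sum_{t=1}^r\gamma_{t,x}z_{t,x}\,\widehat\pi_x(H_t),\qquad
\widetilde M_\zeta=\operatorname{Re}\frac1{n+1}\sum_{\theta\in\Theta}\widehat\Lambda(\theta)e^{-\mathrm i\theta\zeta}. \tag{5}
$$

Multiplication by $z_{t,x}$ replaces the phase of $x$ on $S_{J+t}$ by the phase of its center. Within a cluster, this phase is a common factor of modulus one. It therefore disappears from the squared error, and $H_t$ acts like a fresh sample. Different clusters of the same color have nearly orthogonal phases on the rest of the trajectory, so their errors do not accumulate. Finally, the weights cancel the bias caused by the replacement.

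### 3.2 Combined estimator

We use $\widetilde M_\zeta$ at $\zeta=0$ and at counts that carry substantial empirical mass:
$$
\mathcal Z=\{0\}\cup\Big\{\zeta:\sum_{x\in\mathcal L}\widehat\pi_x\mathbb 1\{N_x=\zeta\}>\kappa\Big\}.
$$
A switch based on the observed counts also appears in Orlitsky and Suresh (2015). The remaining symbols,
$$
\mathcal Y=\{x:x\notin\mathcal L\text{ or }N_x\notin\mathcal Z\},
$$
receive their empirical frequencies. Our estimator is
$$
\widehat M=\frac{M^{\rm un}}{\|M^{\rm un}\|_1},\qquad 
M^{\rm un}_\zeta=\mathbb 1\{\zeta\in\mathcal Z\}(\widetilde M_\zeta)_++\sum_{x\in\mathcal Y}\widehat\pi_x\mathbb 1\{N_x=\zeta\}+n^{-2}. \tag{6}
$$
Unseen symbols contribute nothing to the sums in (5) and (6), so the alphabet need not be known. A direct implementation takes $\widetilde O(n^3)$ arithmetic operations.

## 4 Main results

Our first result bounds the TV risk of the estimator (6).

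**Theorem 1.** *There is a universal constant $C$ such that, for every $\tau\in[n]$ and every stationary process satisfying* (M1),
$$
\mathcal R_n(\widehat M)\le C\,\frac{\sqrt\tau\,\log^4n}{n^{1/4}}.
$$

The theorem applies whenever (1) is nontrivial, and its bound is smaller by a factor of order $n^{1/12}/\log^{7/2}n$. Up to logarithms, it extends the range of consistency from $\tau\ll n^{1/3}$ to $\tau\ll n^{1/2}$. Since $\widehat M$ does not depend on $\tau$, the bound holds with the smallest admissible $\tau$.

Under the stronger condition (M2), the same estimator is accurate in KL divergence.

**Theorem 2.** *There is a universal constant $C$ such that, for every $\tau\in[n]$ and every stationary process satisfying* (M2),
$$
\mathcal R_n^{\rm KL}(\widehat M)\le C\,\frac{\tau\log^9n}{\sqrt n}.
$$

The previous KL bound for mixing sequences was $\widetilde O(\sqrt\tau\,n^{-1/6})$ (Nakul et al., 2025). The next result shows that only logarithmic improvements remain possible.

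**Theorem 3.** *There is a universal $c>0$ such that the following hold for all $n\ge100$ and every estimator $M'$.*

*(a) For each $\tau\in[n]$, some stationary process with $\alpha(\tau)=0$ has*
$$
\mathcal R_n(M')\ge c\min\{1,\sqrt\tau\,n^{-1/4}\}\quad\text{and}\quad\mathcal R^{\rm KL}_n(M')\ge c\min\{1,\tau n^{-1/2}\}.
$$
*(b) For each $a\in(0,1)$, some stationary process with $\alpha(t)\le t^{-a}$ for all $t$ has $\mathcal R_n(M')\ge c\,n^{-a/(2+2a)}$.*

By Theorems 1 and 3, the minimax TV risk over the class $\{\alpha(t)\le t^{-a}\text{ for all }t\}$ is $n^{-1/4+o(1)}$ **if and only if $a\ge1$**.

Our upper bounds never couple separated blocks to independent copies. Such couplings are governed by the $\beta$-mixing coefficient, which $\alpha$ does not control uniformly over alphabets. In particular, we do not use the surrogate-process lemmas of Nakul et al. (2025). We rely on a Hilbert-space covariance inequality (Lemma 6) and on the following maximal inequality, in which $K$ simultaneous deviations cost only a factor $\sqrt K$ in the mixing term.

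**Lemma 1.** *Let $I_1,\dots,I_m$ be consecutive intervals of length at least $g\ge1$. Let $\Theta'$ be a nonempty finite set and let $K\le n^2$. For $s\in[m]$, $\theta\in\Theta'$ and $k\in[K]$, let $Z_{s,\theta,k}\in[0,1]$ be a function of $X_{I_s}$. Write $\bar Z_{\theta,k}$ for the average over $s$, and let*
$$
\mathcal E_\theta=\Big\{\max_k\Big|\sqrt{\bar Z_{\theta,k}}-\sqrt{\mathbb E\bar Z_{\theta,k}}\Big|>7\sqrt{\tfrac{\log n}m}\Big\}.
$$
*Then*
$$
\mathbb E\Big[\Big(\frac1{|\Theta'|}\sum_{\theta}\mathbb 1_{\mathcal E_\theta}\Big)^{1/2}\Big]\le4n^{-2}+16\,m\sqrt K\,\alpha(g).
$$

When $\Theta'$ is a singleton, the left side is the probability of the deviation event. This is the case we use unless we say otherwise.

The upper bounds follow from two propositions, one for each component of (6).

**Proposition 1.** *(a) Under* (M1), $\mathbb E\|\widehat\pi-\pi\|_2^2\lesssim\tau\log n/n$.

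*(b) Under* (M2), *with probability at least $1-Cn^{-1/2}$,*
$$
\max_x\big|\sqrt{\widehat\pi_x}-\sqrt{\pi_x}\big|\le12\sqrt{\tau\log n/n}.
$$

**Proposition 2.** *There is a universal $n_0$ such that the following hold whenever*
$$
n\ge n_0\quad\text{and}\quad\tau\le\sqrt n/\log^8n. \tag{7}
$$
*(a) Under* (M1), $\mathbb E\|\widetilde M-M^{\mathcal L}\|_2\lesssim\sqrt{\tau/n}\,\log^7n$.

*(b) Under* (M2), $\mathbb E\|\widetilde M-M^{\mathcal L}\|_2^2\lesssim\tau\log^7n/n$.

## 5 Proofs

We start with two deterministic observations. By (4), $|\widehat\Lambda|\le4$, so Parseval's identity gives $\|\widetilde M\|_2\le4$. When $h\ge1$, it follows that $\|M^{\rm un}\|_1\le4\sqrt{n+1}+2\le n$. Hence in all cases
$$
\widehat M_\zeta\ge n^{-3}\quad\text{for all }\zeta. \tag{8}
$$
The KL loss is therefore at most $3\log n$, and the TV loss is at most $1$. This proves Theorems 1 and 2 when (7) fails, so we assume (7) in their proofs.

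Next, at most $\sqrt n$ symbols are not light, and each $\zeta\notin\mathcal Z$ is the count of at most $n\kappa/\zeta$ light symbols. Thus
$$
|\mathcal Z|\le1+\frac1\kappa\lesssim\frac{\sqrt n}{\log^6n},\qquad|\mathcal Y|\le\sqrt n+\sum_{\zeta=1}^n\frac{n\kappa}\zeta\lesssim\sqrt n\log^7n. \tag{9}
$$

### 5.1 Proof of Theorem 1

The target decomposes in the same way as (6):
$$
M^\pi_\zeta=\mathbb 1\{\zeta\in\mathcal Z\}M_\zeta^{\mathcal L}+\sum_{x\in\mathcal Y}\pi_x\mathbb 1\{N_x=\zeta\}. \tag{10}
$$
Normalization moves $M^{\rm un}$ in $\ell_1$ by $\big|\|M^{\rm un}\|_1-1\big|\le\|M^{\rm un}-M^\pi\|_1$. By Cauchy–Schwarz,
$$
\tfrac12\|\widehat M-M^\pi\|_1\le\|M^{\rm un}-M^\pi\|_1\le\sqrt{|\mathcal Z|}\,\|\widetilde M-M^{\mathcal L}\|_2+\sqrt{|\mathcal Y|}\,\|\widehat\pi-\pi\|_2+\frac2n.
$$
By (9) and part (a) of each proposition, every term on the right has expectation $\lesssim\sqrt\tau\,n^{-1/4}\log^4n$. ∎

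### 5.2 Proof of Theorem 2

For nonnegative vectors, write $\mathsf H^2(v,w)=\|\sqrt v-\sqrt w\|_2^2$. The vector $\sqrt{\widehat M}$ is the point of the unit sphere nearest to $\sqrt{M^{\rm un}}$. Hence $\mathsf H^2(\widehat M,M^\pi)\le4\mathsf H^2(M^{\rm un},M^\pi)$. Merging coordinates does not increase $\mathsf H^2$, so (6) and (10) give
$$
\mathsf H^2(M^{\rm un},M^\pi)\le\sum_{\zeta\in\mathcal Z}\Big(\sqrt{(\widetilde M_\zeta)_+}-\sqrt{M^{\mathcal L}_\zeta}\Big)^2+\sum_{x\in\mathcal Y}\big(\sqrt{\widehat\pi_x}-\sqrt{\pi_x}\big)^2+\frac2n.
$$
Work on the event of Proposition 1(b). By (9), the second sum is $\lesssim\tau\log^8n/\sqrt n$.

For the first sum, let $e=\widetilde M-M^{\mathcal L}$. Each term is at most $\min\{|e_\zeta|,e_\zeta^2/M^{\mathcal L}_\zeta\}$. If $N_x\ge576\tau\log n$, then $\pi_x\ge\widehat\pi_x/4$. So $M_\zeta^{\mathcal L}\ge\kappa/4$ for every $\zeta\in\mathcal Z$ with $\zeta\ge576\tau\log n$. Splitting at this value, the first sum is at most
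$$
\sqrt{1+576\tau\log n}\;\|e\|_2+4\|e\|_2^2/\kappa .
$$
By Proposition 2(b), this has expectation $\lesssim\tau\log^4n/\sqrt n$. Off the event, we use $\mathsf H^2(\widehat M,M^\pi)\le2$. Altogether,
$$
\mathbb E\,\mathsf H^2(\widehat M,M^\pi)\lesssim\tau\log^8n/\sqrt n.
$$

Finally, $v\log v-v+1\le C(1+\log_+v)(\sqrt v-1)^2$ for all $v\ge0$, because the ratio of the two sides extends continuously to $[0,\infty]$. Take $v=M^\pi_\zeta/\widehat M_\zeta$, which is at most $n^3$ by (8). Multiplying by $\widehat M_\zeta$ and summing shows that the KL loss is $\lesssim\mathsf H^2(\widehat M,M^\pi)\log n$. ∎

### 5.3 Proof of Theorem 3

Fix $b\in[n]$ and $w\in(0,1/2]$. We construct a prior on stationary processes with $\alpha(1)\le w$ and $\alpha(b)=0$ whose Bayes TV risk is
$$
\gtrsim\min\{w,\sqrt{wb}\;n^{-1/4}\}. \tag{11}
$$
For part (a), take $b=\tau$ and $w=1/2$. The KL bound then follows from Pinsker's and Jensen's inequalities. For part (b), take $b=\lceil n^{1/(2+2a)}\rceil$ and $w=b^{-a}/2$. Then $\alpha(t)\le t^{-a}$ for all $t$, and the minimum in (11) equals $w$.

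**Construction.** We superimpose repeated symbols, as in the sticky models of Chandra et al. (2022), on an i.i.d. background. Let $K=\lfloor\sqrt n\rfloor$, and let $\mu,\nu$ be distributions on $[K]$. Independently at each $i\in\mathbb Z$, a burst starts with probability $w/b$ and receives a label drawn from $\nu$. If a burst starts in $(i-b,i]$, then $X_i$ is the label of the latest one. Otherwise $X_i$ is a fresh background draw from $\mu$.

This process is stationary, with $\alpha(b)=0$ and
$$
\pi=w'\nu+(1-w')\mu,\qquad w'=1-(1-w/b)^b\in[w/2,w].
$$
If we ignore the bursts started up to time $s$, the process after $s$ becomes independent of the past. This changes it with probability at most $w$, so $\alpha(1)\le w$.

Let $k=\lceil nw/(bK)\rceil$. Draw $\mu\sim\mathrm{Dir}(1,\dots,1)$ and $\nu\sim\mathrm{Dir}(k,\dots,k)$ independently. In addition to the sample, reveal $\mu$ and the times and labels of the $m$ bursts that start in $(1-b,n]$. The posterior of $\nu$ is then Dirichlet, with all parameters at least $k$ and with parameter sum $S=Kk+m$.

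**Posterior error.** Let $D$ be the number of distinct values among $N_1,\dots,N_K$, and suppose $D\ge2$. For each such value $\zeta$, the mass $\nu\{x:N_x=\zeta\}$ has a Beta posterior with both parameters at least $k$. Its density is log-concave, and its variance is at least $k/(4S^2)$.

A log-concave density on $\mathbb R$ with standard deviation $\varsigma$ is bounded by $1/\varsigma$ (Lovász and Vempala, 2007, Lemma 5.5). Its mean absolute deviation from any point is therefore at least $\varsigma/4$. So the posterior TV risk is at least
$$
\frac{w'(D-1)\sqrt k}{16S}, \tag{12}
$$
which also holds when $D=1$.

**Number of distinct counts.** Let $n'$ be the number of background positions in $[n]$. We have $\mathbb E(n-n')\le n/2$ and $\mathbb Em\le2Kk$. By Markov's inequality, the event $\{n'\ge n/4,\ S\le13Kk\}$ has probability at least $1/6$. Condition on burst times and labels for which this event holds.

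After averaging over $\mu$, the background counts are uniform on the nonnegative integer $K$-tuples with sum $n'$. For $x\ne y$, the event $N_x=N_y$ fixes the difference of two background counts. Merging these two coordinates is injective on that event, so its probability is at most
$$
\binom{n'+K-2}{K-2}\Big/\binom{n'+K-1}{K-1}=\frac{K-1}{n'+K-1}\le\frac4K .
$$
Let $U$ be the number of ordered pairs $(x,y)$ with $N_x=N_y$, including those with $x=y$. Its conditional mean is at most $5K$. Cauchy–Schwarz gives $D\ge K^2/U$, so by Jensen's inequality $D-1$ has conditional mean at least $K/5-1\ge K/10$.

The expectation of (12) is thus $\gtrsim w/\sqrt k$, which gives (11). ∎

### 5.4 Proof of Lemma 1

Let $v=6\log n$. For each $(\theta,k)$, set $\mu_{\theta,k}=m\,\mathbb E\bar Z_{\theta,k}$ and $\lambda_{\theta,k}=\min\{1,\sqrt{2v/\mu_{\theta,k}}\}$. Fix a sign, and define
$$
Y_{s,\theta,k}=\exp\big(\pm\lambda_{\theta,k}(Z_{s,\theta,k}-\mathbb EZ_{s,\theta,k})-\lambda_{\theta,k}^2\mathbb EZ_{s,\theta,k}\big)\in(0,e].
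$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, and $\operatorname{var}Z\le\mathbb EZ$ for $Z\in[0,1]$, we have $\mathbb EY_{s,\theta,k}\le1$.

Also fix a parity. Start from weights $W_{\theta,k}=n^{-6}$, and multiply them by $Y_{s,\theta,k}$ as $s$ runs in increasing order through the indices of that parity. We track
$$
\Phi_\theta=\sum_kW_{\theta,k},\qquad\Psi=\Big(\frac1{|\Theta'|}\sum_\theta\min\{1,\Phi_\theta\}\Big)^{1/2}.
$$
Initially $\Psi\le n^{-2}$. By concavity of the square root and of $\min\{1,\cdot\}$, step $s$ increases $\Psi$ by at most
$$
\sum_{\theta,k}\xi_{\theta,k}(Y_{s,\theta,k}-1),\qquad\xi_{\theta,k}=\frac{\mathbb 1\{\Phi_\theta<1\}W_{\theta,k}}{2\Psi|\Theta'|},
$$
where $\xi$ is evaluated before the step.

The array $\xi$ is nonnegative and is determined by the observations in $I_1,\dots,I_{s-2}$. Because $\mathbb 1\{\Phi_\theta<1\}\sum_kW_{\theta,k}^2\le\min\{1,\Phi_\theta\}$, it satisfies $\|\xi\|_2^2\le1/(4|\Theta'|)$. Also $\|Y_s-1\|_2\le2\sqrt{K|\Theta'|}$. By Lemma 6, each step increases $\mathbb E\Psi$ by at most $8\sqrt K\alpha(g)$. Over the four choices of sign and parity, the final values of $\mathbb E\Psi$ therefore sum to at most $4n^{-2}+16m\sqrt K\alpha(g)$.

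Suppose that all four final values of $\Phi_\theta$ are below $1$. Then for every $k$, dropping subscripts,
$$
|m\bar Z-\mu|\le\lambda\mu+2v/\lambda.
$$
If $\mu\ge2v$, this gives $|\sqrt{m\bar Z}-\sqrt\mu|\le|m\bar Z-\mu|/\sqrt\mu\le\sqrt{8v}$. If $\mu<2v$, it gives $|\sqrt{m\bar Z}-\sqrt\mu|\le|m\bar Z-\mu|^{1/2}\le\sqrt{4v}$. As $8v<49\log n$, the event $\mathcal E_\theta$ does not occur.

Thus $\mathbb 1_{\mathcal E_\theta}$ is at most the sum of the four final values of $\min\{1,\Phi_\theta\}$. Averaging over $\theta$ and using subadditivity of the square root completes the proof. ∎

### 5.5 Proof of Proposition 1

Part (a) follows from (2) and Lemma 6(b), applied to the standard basis vectors.

For part (b), we pool rare symbols, as Nakul et al. (2025) do. Each symbol with $\pi_x>1/n$ forms its own cell. The others are grouped greedily into cells of mass at most $2/n$, all but one of which have mass at least $1/n$. There are at most $n+1$ cells.

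Split $[n]$ into $\lfloor n/\tau\rfloor$ intervals with lengths in $[\tau,2\tau]$. Apply Lemma 1 to the counts of the cells in these intervals, divided by $2\tau$. Outside an event of probability $4n^{-2}+16n\sqrt{n+1}\,n^{-2}\lesssim n^{-1/2}$, every cell $B$ satisfies
$$
\big|\sqrt{\widehat\pi(B)}-\sqrt{\pi(B)}\big|\le7\sqrt{2\tau\log n/n}.
$$
This settles the symbols with $\pi_x>1/n$. For a pooled symbol, both $\sqrt{\widehat\pi_x}$ and $\sqrt{\pi_x}$ lie between $0$ and $8\sqrt{2\tau\log n/n}$, which suffices. ∎

### 5.6 Proof of Proposition 2

We assume (7) and (M1) throughout, and take $n_0$ large enough for the estimates below. Write $\|v\|_\Theta^2=|\Theta|^{-1}\sum_\theta|v(\theta)|^2$. Parseval's identity gives
$$
\|\widetilde M-M^{\mathcal L}\|_2\le\|\widehat\Lambda-\Lambda\|_\Theta\le5 .
$$

**Decomposing the error.** Define
$$
\Delta_{t,x}=\widehat\pi_x(H_t)-\pi_x,\qquad P_{t,x}=\tfrac r4\gamma_{t,x}\,\omega_x\,e^{\mathrm i\theta N_x((0,(J+t-1)\ell])},\qquad F_{t,x}=e^{\mathrm i\theta N_x(((J+t)\ell,n])},
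$$
with $P_{t,x}=0$ if $x$ is not light. Both $P_{t,x}$ and $F_{t,x}$ have modulus at most $1$. The first is determined by the observations before $S_{J+t}$, and the second by those after it. By (4),
$$
\widehat\Lambda-\Lambda=\frac4r\sum_{t=1}^rD_t-R,\qquad D_t=\sum_{x\in\mathcal L}\Delta_{t,x}P_{t,x}u_{J+t,c(x)}F_{t,x},\qquad R=\sum_{x\in\mathcal L}\pi_x\rho_{r,x}e^{\mathrm i\theta N_x}. \tag{13}
$$

Set $p_0=1/(200\ell)$, $p_1=\log^3n/\sqrt n$ and $\mathcal X_{\rm mid}=\{x:p_0<\pi_x\le p_1\}$. Let $\mathcal G$ be the event that, for every $\theta$, all light symbols outside the null cluster belong to $\mathcal X_{\rm mid}$. The next lemma is proved in Section 5.6.1.

**Lemma 2.** *With $q=n^{-2}+J\sqrt\ell\,\alpha(\ell)$, we have $\mathbb P(\mathcal G^c)+\mathbb E[\mathbb 1_{\mathcal G}\|R\|_\Theta]\lesssim q$.*

Now fix $t$ and drop it from $\Delta$, $P$ and $F$. For a constant $\sigma>0$ to be chosen later, put
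$$
\Xi=\max\{1,\|\Delta\|_2/\sigma\},\qquad\widetilde\Delta=\Delta/\Xi.
$$
These are functions of $X_{H_t}$ and do not depend on $\theta$. They satisfy $\|\widetilde\Delta\|_2\le\sigma$ and $\sum_x\widetilde\Delta_x=0$. The following lemma, proved in Section 5.6.2, controls the error within clusters.

**Lemma 3.** *Let the vectors $Q_x\in\mathbb C^d$ be determined by the observations before $S_{J+t}$, and the scalars $F'_x$ by those after it, with $\|Q_x\|_2\le1$ and $|F'_x|\le1$. Suppose that $(Q_x)$ always has at most $n$ nonzero members, or that $(F'_x)$ always does. Then*
$$
\mathbb E\Big\|\sum_x\widetilde\Delta_xF'_xQ_x\Big\|_2^2\le\frac{16A_n}h+16n\sigma^2\alpha(h).
$$

To control the interaction between clusters, partition $\mathcal X_{\rm mid}$ into $O(\log n)$ classes
$$
\mathcal X_p=\{x\in\mathcal X_{\rm mid}:p/2<\pi_x\le p\},\qquad p\in\{p_1,p_1/2,\dots\},\quad p>p_0.
$$
Put $K_p=2/p\ge|\mathcal X_p|$ and $g_p=\lfloor\epsilon^2/(160rp)\rfloor$. Since $g_p\gtrsim\sqrt n/\log^6n$, condition (7) and the bound $p>p_0$ give
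$$
g_p\ge\tau,\qquad rg_p\le h,\qquad g_p\asymp K_p/J,\qquad K_pJ\lesssim n. \tag{14}
$$
For a class $\mathcal X_p$ and a color, let $B$ be the set of light symbols of $\mathcal X_p$ that lie in non-null clusters of that color. Define
$$
\xi_{xy}=\mathbb 1\{x,y\in B,\ c(x)\ne c(y)\}\,\widetilde\Delta_x\widetilde\Delta_y\,P_x\overline{P_y}\,u_{J+t,c(x)}\overline{u_{J+t,c(y)}}.
$$

**Lemma 4.** *For every class, color and $\theta$,*
$$
\Big|\mathbb E\sum_{x,y}\xi_{xy}F_x\overline{F_y}\Big|\lesssim\sigma^2K_pJ\,\big(n^{-2}+\alpha(g_p)\big).
$$

Lemma 4 is proved in Section 5.6.3. We now combine the three lemmas.

**Bounding $D_t$.** Set
$$
V=\frac{A_n}h+n\sigma^2\alpha(h)+\max_p\sigma^2K_pJ\big(n^{-2}+\alpha(g_p)\big).
$$
We show that on $\mathcal G$, the variable $D_t/\Xi$ is a sum of $O(\log^2n)$ terms, each with second moment $\lesssim V$.

Consider the null cluster first. Let $P^0_x=P_x$ if $x$ is in the null cluster, and $P^0_x=0$ otherwise. A symbol not seen before $S_{J+t}$ is light and lies in the null cluster. It has $\omega_x=1$ and $z_{t',x}=1$ for $t'<t$, so $P_x^0$ equals the constant $P^\circ=r\gamma_t^\circ/4$. Using $\sum_x\widetilde\Delta_x=0$, we write the contribution of the null cluster as
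$$
\sum_x\widetilde\Delta_xP^0_xF_x=\sum_x\widetilde\Delta_x(P^0_x-P^\circ)F_x+P^\circ\sum_x\widetilde\Delta_x(F_x-1).
$$
Each of the families $(P^0_x-P^\circ)$ and $(F_x-1)$ has at most $n$ nonzero members, of modulus at most $2$. By Lemma 3, both sums have second moment $\lesssim V$.

On $\mathcal G$, the rest of $D_t/\Xi$ is the sum over classes and colors of
$$
T_B=\sum_{x\in B}\widetilde\Delta_xP_xu_{J+t,c(x)}F_x.
$$
Let $(\mathbf e_y)$ be the standard basis indexed by symbols. The phase of the center cancels within each cluster, so
$$
|T_B|^2=\Big\|\sum_{x\in B}\widetilde\Delta_xF_xP_x\mathbf e_{c(x)}\Big\|_2^2+\sum_{x,y}\xi_{xy}F_x\overline{F_y}.
$$
The set $B$ and the centers are determined by the pilot, and $|B|\le n$. Lemmas 3 and 4 therefore give $\mathbb E|T_B|^2\lesssim V$. By Minkowski's inequality and averaging over $\theta$,
$$
\mathbb E\big[\mathbb 1_{\mathcal G}\|D_t\|_\Theta^2/\Xi^2\big]\lesssim V\log^4n. \tag{15}
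$$

**Part (a).** Take $\sigma^2=A_n/h$. Lemma 6(b) gives $\mathbb E\Xi^2\le17$. By (M1) and (14), we have $n\alpha(h)\lesssim J$ and $K_p\alpha(g_p)\lesssim J$. Hence
$$
V\lesssim J^2A_n/h\lesssim\tau\log^{10}n/n.
$$
Cauchy–Schwarz and (15) now give $\mathbb E[\mathbb 1_{\mathcal G}\|D_t\|_\Theta]\lesssim\sqrt{\tau/n}\log^7n$. Moreover $q\lesssim J/\sqrt\ell\lesssim\log^{9/2}n/\sqrt n$. Part (a) follows from (13) and Lemma 2.

**Part (b).** Take $\sigma^2=2$, so that $\Xi=1$. By (M2), (2) and (14), we have $V\lesssim\tau\log^3n/n$ and $q\lesssim1/n$. Since $|R|\le5$ and $|\widehat\Lambda-\Lambda|\le5$, Lemma 2 together with (13) and (15) gives
$$
\mathbb E\|\widehat\Lambda-\Lambda\|^2_\Theta\lesssim q+V\log^4n\lesssim\tau\log^7n/n. \qquad∎
$$

In the remaining proofs we repeatedly use
$$
7\sqrt{\log n/r}\le1/200,\qquad7\sqrt{\log n/J}\le\epsilon/200. \tag{16}
$$
We also write $G(x,y)=\mathbb E[u_{1,x}\overline{u_{1,y}}]$.

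#### 5.6.1 Proof of Lemma 2

**Rare symbols.** Pool the symbols with $\pi_x\le p_0$ into at most $200\ell+1$ groups of mass at most $2p_0$. A given group appears in a given segment with probability at most $1/100$. By Lemma 1, outside an event of probability $\lesssim q$, each group appears in at most a fraction $0.105^2$ of the pilot segments. In that case $\widehat d(x,\circ)\le0.21$ for every rare $x$ and every $\theta$. So every rare light symbol lies in the null cluster.

**Frequent symbols.** Let $\pi_x>p_1$. The lag-$j$ covariance of the indicators of $x$ is at most $\min\{\pi_x,\alpha(j)\}$. By (M1),
$$
\operatorname{var}\widehat\pi_x(S_s)\le2(\tau\pi_x+1+\log n)/\ell.
$$
Chebyshev's inequality and (7) give
$$
\mathbb P\big(\widehat\pi_x(S_s)<\pi_x/2\big)\lesssim\frac\tau{\ell p_1}+\frac{\log n}{\ell p_1^2}\lesssim\frac1{\log^2n},
$$
so this probability is at most $1/4$. There are at most $\sqrt n\le\ell$ such symbols. By Lemma 1, outside an event of probability $\lesssim q$, each of them has $\widehat\pi_x(S_s)\ge\pi_x/2$ in at least half of the pilot segments. Its pilot frequency then exceeds $p_1/4>n^{-1/2}$, so it is not light. This proves $\mathbb P(\mathcal G^c)\lesssim q$.

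**The remainder.** On $\mathcal G$, every center lies in the deterministic set $\mathcal X_{\rm mid}\cup\{\circ\}$, which has at most $200\ell+1$ elements. Let
$$
\check G(x,y)=\frac1r\sum_{t=1}^ru_{J+t,x}\overline{u_{J+t,y}}.
$$
Fix $x$. Let $\mathcal E_{x,\theta}$ be the event that, for some $y\in\mathcal X_{\rm mid}\cup\{\circ\}$, one of $\widehat G(x,y)$ and $\check G(x,y)$ differs from $G(x,y)$ by more than $0.03$.

Apply Lemma 1 with $\Theta'=\Theta$ to the variables $(1+\operatorname{Re}u_{s,x}\overline{u_{s,y}})/2$ and $(1+\operatorname{Im}u_{s,x}\overline{u_{s,y}})/2$. We do this once on the pilot and once on the next $r$ segments. A deviation of $1/200$ in the square roots changes the complex average by at most $4\sqrt2/200<0.03$. Therefore
$$
\mathbb E\big\|\theta\mapsto\mathbb 1_{\mathcal E_{x,\theta}}\big\|_\Theta\lesssim q.
$$

On $\mathcal G\setminus\mathcal E_{x,\theta}$, if $x$ is light, then
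$$
\frac1r\sum_t|1-z_{t,x}|^2=2-2\operatorname{Re}\big(\overline{\omega_x}\,\check G(x,c(x))\big)\le\frac1{16}+0.12<\frac14 .
$$
Cauchy–Schwarz and Lemma 8 then give $|\rho_{r,x}|\le n^{-2}$. Hence
$$
\mathbb 1_{\mathcal G}|R(\theta)|\le n^{-2}+5\sum_x\pi_x\mathbb 1_{\mathcal E_{x,\theta}}.
$$
The triangle inequality for $\|\cdot\|_\Theta$ completes the proof. ∎

#### 5.6.2 Proof of Lemma 3

The squared norm equals $\sum_{x,y}a_{xy}b_{xy}f_{xy}$, where
$$
a_{xy}=\langle Q_x,Q_y\rangle,\qquad b_{xy}=\widetilde\Delta_x\widetilde\Delta_y,\qquad f_{xy}=F'_x\overline{F'_y}.
$$
These arrays depend on three successive parts of the trajectory, separated by gaps of length $h$. We have $\|b\|_2\le\sigma^2$, and the entries of $a$ and $f$ have modulus at most $1$.

Suppose $(Q_x)$ is the sparse family, so that $\|a\|_2\le n$. Apply Lemma 6(a) first to the arrays $a$ and $(b_{xy}f_{xy})$, and then to $b$ and $(f_{xy}\mathbb Ea_{xy})$. This gives
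$$
\Big|\mathbb E\sum_{x,y}a_{xy}b_{xy}f_{xy}-\sum_{x,y}\mathbb Ea_{xy}\,\mathbb Eb_{xy}\,\mathbb Ef_{xy}\Big|\le16n\sigma^2\alpha(h).
$$
If $(F'_x)$ is the sparse family, the same bound follows by splitting off $f$ first.

The sum of products of expectations is the value that $\mathbb E\|\sum_x\widetilde\Delta_xF'_xQ_x\|_2^2$ would take if $Q$, $X_{H_t}$ and $F'$ were independent. Under that law, condition on $Q$ and $F'$ and use $\Xi\ge1$. Lemma 6(b) bounds the result by $16A_n/h$. ∎

#### 5.6.3 Proof of Lemma 4

Write $g=g_p$, $K=K_p$ and $\delta=n^{-2}+r\alpha(g)$. For distinct $x,y\in\mathcal X_p$, define
$$
\Pi(s,s']=\exp\big(\mathrm i\theta[N_x((s,s'])-N_y((s,s'])]\big),\qquad\phi(m)=\mathbb E\,\Pi(0,m].
$$
Thus $\phi(\ell)=G(x,y)$. We add a superscript $xy$ when the pair varies.

The product $\Pi$ involves every observation in its interval, so it has no gap across which to apply mixing. The next lemma uses the recursion (3) to create one. Recursive expansions of characteristic functions are classical for $m$-dependent sums (Heinrich, 1982). Here the bounded weights keep the mixing errors from growing.

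**Lemma 5.** *(a) For each $s\ge0$, there are random variables $\Gamma_1,\dots,\Gamma_r,\varrho$ such that, for all $s'\ge s+rg$,*
$$
\Pi(s,s']=\sum_{j=1}^r\Gamma_j\,\Pi(s+jg,s']+\varrho\,\Pi(s,s']. \tag{17}
$$
*Here $\Gamma_j$ is a function of $X_{(s,s+(j-1)g]}$, the variable $\varrho$ is a function of $X_{(s,s+rg]}$, and*
$$
|\Gamma_j|\le\frac4r,\qquad|\varrho|\le5,\qquad\mathbb E|\varrho|\lesssim\delta,\qquad\sum_j\mathbb E|\Gamma_j-\gamma_j^\circ|\le\frac{\epsilon^2}{16}.
$$
*(b) If $|G(x,y)|\le1-\epsilon^2/8$, then $|\phi(m)|\lesssim\delta/\epsilon^2$ for all $2J\ell\le m\le n$.*

*Proof.* (a) Run (3) on the inputs $z_j=\overline{\Pi(s+(j-1)g,s+jg]}$. Put $\Gamma_j=\gamma_j\Pi(s,s+(j-1)g]$ and $\varrho=\rho_r$. Multiplying the identity in (4) by $\Pi(s,s']$ gives (17). The first two bounds also follow from (4).

We have $z_j=1$ unless $x$ or $y$ occurs in the $j$th block. So $\mathbb P(z_j\ne1)\le2pg\le\epsilon^2/(80r)$. By Lemma 1 and (16), outside an event of probability $\lesssim\delta$, at most $r/4$ of the $z_j$ differ from $1$. Lemma 8 then gives $|\varrho|\le n^{-2}$, and hence $\mathbb E|\varrho|\lesssim\delta$.

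Finally, $\sum_j|\Gamma_j-\gamma_j^\circ|$ is at most $5$. It vanishes when all $z_j$ equal $1$, which has probability at least $1-\epsilon^2/80$.

(b) Let $2\ell\le m\le n$. Apply (17) with $s=\ell$ and $s'=m$, multiply by $\Pi(0,\ell]$, and take expectations. A gap of length $g$ separates $\Pi(0,\ell]\Gamma_j$ from $\Pi(\ell+jg,m]$. By Lemma 6(a) and stationarity,
$$
|\phi(m)|\le\sum_j\big|\mathbb E[\Pi(0,\ell]\Gamma_j]\big|\,|\phi(m-\ell-jg)|+C\delta .
$$
Since $\sum_j\gamma_j^\circ=1$, the coefficients on the right sum to at most $|\phi(\ell)|+\epsilon^2/16\le1-\epsilon^2/16$.

Put $\psi_k=\max_{2k\ell\le m\le n}|\phi(m)|$. As $rg\le\ell$, we obtain $\psi_{k+1}\le(1-\epsilon^2/16)\psi_k+C\delta$ for $k<J$. Starting from $\psi_0=1$, this gives
$$
\psi_J\le e^{-r/16}+16C\delta/\epsilon^2\lesssim\delta/\epsilon^2. \qquad∎
$$

We return to Lemma 4. Different clusters of the same color are separated, so
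$$
|\xi_{xy}|\le\mathbb 1\{\widehat d(x,y)>\epsilon\}|\widetilde\Delta_x\widetilde\Delta_y|,\qquad\|\xi\|_2\le\sigma^2,\qquad\sum_{x,y\in\mathcal X_p}|\widetilde\Delta_x\widetilde\Delta_y|\le K\sigma^2. \tag{18}
$$
Call a pair of distinct symbols in $\mathcal X_p$ *far* if $|G(x,y)|\le1-\epsilon^2/8$, and *near* otherwise. This classification is deterministic.

**Near pairs.** For a near pair, some unit constant $\omega$ satisfies $\mathbb E|u_{1,x}-\omega u_{1,y}|^2\le\epsilon^2/4$. Apply Lemma 1 to $|u_{s,x}-\omega u_{s,y}|^2/4$ on the pilot. By (16),
$$
\mathbb P(\widehat d(x,y)>\epsilon)\le4n^{-2}+16J\alpha(\ell).
$$
The array of indicators in (18), restricted to $\mathcal X_p$, has norm at most $K$. It is determined by the pilot, which ends at least $h$ steps before $H_t$. Lemma 6(a) gives
$$
\mathbb E\sum_{\rm near}|\xi_{xy}|\lesssim K\sigma^2\big(n^{-2}+J\alpha(\ell)+\alpha(h)\big).
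$$

**Far pairs.** Let $s=(J+t)\ell$. Then $\xi$ is a function of $X_{(0,s]}$, and $F_x\overline{F_y}=\Pi^{xy}(s,n]$. Expand this product by (17), noting that $n-s-rg\ge2J\ell$.

For each $j$, the array $(\xi_{xy}\Gamma_j^{xy})$ has norm at most $4\sigma^2/r$. A gap of length $g$ separates it from the array $(\Pi^{xy}(s+jg,n])$, whose norm is at most $K$. Lemma 6(a), Lemma 5(b) and (18) yield
$$
\Big|\mathbb E\sum_{\rm far}\xi_{xy}\Gamma^{xy}_j\Pi^{xy}(s+jg,n]\Big|\lesssim\frac{K\sigma^2}r\Big(\frac\delta{\epsilon^2}+\alpha(g)\Big).
$$
The remainder in (17) contributes at most $\mathbb E\sum_{\rm far}|\widetilde\Delta_x\widetilde\Delta_y||\varrho^{xy}|$. Applying Lemma 6(a) across the gap after $H_t$ shows that this is $\lesssim K\sigma^2(\delta+\alpha(h))$.

Sum over $j$ and add the near pairs. The lemma follows because $\alpha(\ell)\le\alpha(h)\le\alpha(g)$ and $\delta/\epsilon^2\le J(n^{-2}+\alpha(g))$. ∎

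## 6 Discussion

Up to logarithmic factors, dependence on a time scale $\tau$ multiplies the minimax TV risk for count probabilities by $\sqrt\tau$ and the minimax KL risk by $\tau$. One estimator attains both rates without knowing $\tau$. It retains the i.i.d. exponent in TV for every process with summable $\alpha$-mixing coefficients.

The result concerns rates, and the estimator is not practical as it stands. Its constants are large, and it runs in roughly cubic time, whereas the estimator of Nakul et al. (2025) runs in time $O(n\tau)$. We also do not know whether the logarithmic factors can be removed for general mixing processes. When $\alpha(t)\le t^{-a}$ with $a<1$, we have proved only the lower bound $n^{-a/(2+2a)}$, and the exact rate remains open.

## References

- J. Acharya, A. Jafarpour, A. Orlitsky and A. T. Suresh (2013). Optimal probability estimation with applications to prediction and classification. *COLT*, PMLR 30, 764–796.
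- B. Awerbuch and D. Peleg (1990). Sparse partitions. *FOCS*.
- P. Chandra, A. Thangaraj and N. Rajaraman (2022). Missing mass estimation from sticky channels. *ISIT*, 910–915.
- H. Dehling and W. Philipp (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Annals of Probability* 10.
- I. J. Good (1953). The population frequencies of species and the estimation of population parameters. *Biometrika* 40.
- L. Heinrich (1982). A method for the derivation of limit theorems for sums of $m$-dependent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 60.
- J.-L. Krivine (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics* 31.
- N. Linial and M. Saks (1993). Low diameter graph decompositions. *Combinatorica* 13, 441–454.
- L. Lovász and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30.
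- M. Nakul, V. Muthukumar and A. Pananjady (2025). Estimating stationary mass, frequency by frequency. *COLT*; arXiv:2503.12808.
- M. Nakul, V. Muthukumar and A. Pananjady (2026). Next-token functional estimation. arXiv:2609.19529.
- A. Orlitsky and A. T. Suresh (2015). Competitive distribution estimation: Why is Good–Turing good. *NeurIPS*.
- A. Pananjady, V. Muthukumar and A. Thangaraj (2024). Just Wing It: Near-optimal estimation of missing mass in a Markovian sequence. *JMLR*; arXiv:2404.05819.
- M. Skorski (2026). Leave-window-out: Optimal variance and estimation rates for Markovian missing mass. arXiv:2612.00443.
- J. Yi and L. You (2026). The price of similarity in Good–Turing estimation. arXiv:2611.38912.

## A Auxiliary technical lemmas

### A.1 A dimension-free covariance inequality

Part (a) below is due, up to the constant, to Dehling and Philipp (1982). We include a short proof.

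**Lemma 6.** *(a) Let $\xi,\eta\in\mathbb C^d$ be functions of finitely many observations, at times at most $s$ and at least $s+t$ respectively. If $\|\xi\|_2\le a$ and $\|\eta\|_2\le b$ always, then*
$$
\Big|\mathbb E\sum_k\xi_k\eta_k-\sum_k\mathbb E\xi_k\,\mathbb E\eta_k\Big|\le8ab\,\alpha(t).
$$
*(b) For an interval $I\subseteq[n]$ and deterministic vectors $v_x$ of norm at most $1$,*
$$
\mathbb E\Big\|\sum_x(\widehat\pi_x(I)-\pi_x)v_x\Big\|_2^2\le16A_n/|I|.
$$

*Proof.* (a) Multiply $\xi$ by a unit scalar so that the difference is real and nonnegative. The real part of $\sum_k\xi_k\eta_k$ is the real inner product of $\xi$ and $\overline\eta$, so it suffices to treat real vectors.

Let $(E_i)$ and $(E'_j)$ be the level sets of $\xi$ and $\eta$, and put $c_{ij}=\mathbb P(E_i\cap E'_j)-\mathbb P(E_i)\mathbb P(E'_j)$. For any signs $e_i,e'_j$, the sum $\sum c_{ij}e_ie'_j$ is four times a covariance of two indicators. It is therefore at most $4\alpha(t)$.

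Grothendieck's inequality states that replacing the products $e_ie'_j$ by inner products of vectors in the unit ball increases the maximum of this sum by a factor of at most $K_G$. In the real case $K_G<2$ (Krivine, 1979), which proves (a).

(b) Expand the square of $|I|^{-1}\sum_{i\in I}(v_{X_i}-\mathbb Ev_{X_i})$. Each diagonal term has expectation at most $1$. By (a), each term at lag $t$ has expectation at most $8\alpha(t)$ in modulus. ∎

### A.2 Ball carving

The next lemma is the decomposition of Awerbuch and Peleg (1990) and Linial and Saks (1993), stated for pseudometrics.

**Lemma 7.** *A pseudometric space with at most $n$ points can be partitioned into clusters, colored with at most $1+\log_2n$ colors, with the following properties. Each cluster contains a center within distance $\epsilon\log_2n$ of all its points. Points in different clusters of the same color are more than $\epsilon$ apart.*

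*Proof.* We use one round per color. At the start of a round, all unclustered points are declared available. Pick an available point $c$, and let $B_j$ be the set of available points within distance $j\epsilon$ of $c$. Take the smallest $j\ge0$ with $|B_{j+1}|\le2|B_j|$. Then $2^j\le|B_j|\le n$, so $j\le\log_2n$.

Make $B_j$ a cluster with center $c$, declare all of $B_{j+1}$ unavailable, and repeat until no point is available. Later clusters of this round are more than $\epsilon$ away from $B_j$. Each round clusters at least half of the unclustered points, which bounds the number of rounds. ∎

### A.3 The weight recursion

**Lemma 8.** *If $\sum_{t=1}^r|1-z_t|\le r/2$, then the recursion* (3) *satisfies $|\rho_r|\le e^{-r/4}\le n^{-2}$.*

*Proof.* If some $\rho_t$ vanishes, then so does $\rho_r$. Otherwise put $v_t=r|\rho_t|/4>0$. The number $\gamma_t$ has the same argument as $\rho_{t-1}$, and its modulus is $(4/r)\min\{v_{t-1},1\}$. Writing $\rho_t=(\rho_{t-1}-\gamma_t)+\gamma_t(1-z_t)$, we obtain
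$$
v_t\le v_{t-1}-\min\{v_{t-1},1\}\,(1-|1-z_t|).
$$
Define $\chi(v)=\log v$ for $v\le1$ and $\chi(v)=v-1$ for $v>1$. This function is concave, with derivative $1/\min\{v,1\}$. Hence
$$
\chi(v_t)\le\chi(v_{t-1})-1+|1-z_t|.
$$
Summing over $t$ gives $\chi(v_r)\le r/4-r/2=-r/4$. Thus $|\rho_r|\le v_r\le e^{-r/4}$. ∎
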